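# Online Unrelated Machine Load Balancing with Predictions When Jobs Depart

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms for online load balancing with predictions first build a fractional assignment and then round it online. The cost of rounding is known for permanent jobs (Lattanzi et al., 2020; Li & Xian, 2021). We determine it for jobs that depart at unknown times and are never migrated. First, with $n$ jobs and $m$ unrelated machines, we give a deterministic rounding algorithm of ratio $2^{O(\sqrt{\log n})}$ and a randomized one of ratio $2^{O(\sqrt{\log\log m})}$. Second, we prove that both ratios are optimal up to the constant in the exponent. Finally, when processing times are i.i.d. from an arbitrary known distribution and an oblivious adversary controls arrivals and departures, we bypass rounding and obtain the ratio $(\log\log m)^{O(1)}$.

## 1. Introduction

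In online load balancing, each arriving job must be placed on a machine immediately, and the goal is to minimize the maximum load, or makespan. The best worst-case competitive ratio is $\Theta(\log m)$ (Azar et al., 1995; Aspnes et al., 1997).

Predictions make it possible to do much better. Lattanzi et al. (2020) used predicted machine weights to construct a good fractional assignment, and rounded it online. Li & Xian (2021) extended this approach to unrelated machines. They obtained rounding ratios of $O(\log m/\log\log m)$ deterministically and $O(\log\log m/\log\log\log m)$ with randomization, matching the lower bounds of Lattanzi et al.

These results assume that jobs stay forever. The need for predictions is much greater when jobs depart. The worst-case ratio then becomes $\Theta(\sqrt m)$ for restricted assignment (Azar et al., 1994; 1997) and $\Omega(m/\log m)$ for unrelated machines (Armon et al., 2003).

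Suppose that a prediction supplies a good fractional assignment in this setting. Independent rounding loses $O(\log m/\log\log m)$ at any fixed time. To our knowledge, no better randomized bound and no subpolynomial deterministic bound was known. The analyses for permanent jobs charge each machine against a fractional budget that is spent only once. With departures, this budget is refunded arbitrarily often.

### 1.1. Our Results

We determine the cost of rounding with departures. The ratios are defined in Section 2.

**Theorem 1.1.** *There is a deterministic $2^{O(\sqrt{\log n})}$-competitive online rounding algorithm for unrelated machines with departures. Every deterministic algorithm has ratio $2^{\Omega(\sqrt{\log n})}$ on inputs with at most $n$ jobs and $n$ machines.*

**Theorem 1.2.** *There is a randomized $2^{O(\sqrt{\log\log m})}$-competitive online rounding algorithm for unrelated machines with departures, for inputs of any length. Every randomized algorithm has ratio $2^{\Omega(\sqrt{\log\log m})}$, even on inputs with at most $m$ jobs.*

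So independent rounding can be improved to $(\log m)^{o(1)}$, but no fixed power of $\log\log m$ is achievable.

The upper bounds apply to any source of fractional assignments, including the dual and weight vectors $(\beta,w)$ of Li & Xian, which may be updated over time. The lower bounds use unit jobs split evenly among their permissible machines. They therefore hold even when the all-ones pair $(\beta,w)$ is a perfect prediction.

Our last result assumes no fractional assignment. Let $\mathcal D$ be a discrete distribution over processing time vectors, and let $\mathrm{OPT}_N$ be the expected optimum makespan of $N$ independent jobs from $\mathcal D$.

**Theorem 1.3.** *Suppose an oblivious adversary fixes the arrival and departure times, with at most $N$ jobs active at once, and the jobs are drawn independently from $\mathcal D$. There is an online algorithm, knowing only $\mathcal D$ and $N$, whose expected makespan at every time is $(\log\log m)^{O(1)}\cdot \mathrm{OPT}_N$.*

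Unlike the learning theorem of Li & Xian, this theorem does not assume that jobs are small. A ratio of $\Omega(\log\log m)$ is necessary even without departures (Azar et al., 1999). Our proof gives exponent $11$. We have optimized neither this exponent nor the running time.

### 1.2. Our Techniques

Both rounding algorithms follow one rule: for every $d$, avoid the machines whose $2^d$ youngest jobs arrived most recently. A machine can then accumulate load during a time window only if many others accumulate comparable load *in the same window*. An induction over windows gives the deterministic bound. If we choose randomly among the remaining machines, only polylogarithmically many jobs matter to a given machine at a given time. The same induction then applies to those jobs alone.

The lower bounds come from composing an adversary with itself. Departures let it reuse machines, so each doubling of the forced load costs only a polynomial factor.

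### 1.3. Related Work

Recency also appears in the Robin-Hood algorithm of Azar et al. (1997). When all choices are overloaded, it *prefers* the one that became overloaded last. Using randomness to reduce to a polylogarithmic-size instance goes back to Beck (1991), and underlies the rounding algorithms of Lattanzi et al. and Li & Xian. Their reduction to small connected components fails here, since a component can extend arbitrarily far in time.

Rounding with migrations was studied by Krishnaswamy et al. (2023) and Bhattacharya et al. (2023). The former paper also splits machines by size class, as we do in Section 2.

For unit jobs with two uniformly random choices, Cole et al. (1998) used witness trees to prove an $O(\log\log m)$ bound under oblivious deletions. Bansal & Kuszmaul (2022) treated the heavily loaded case. Without departures, Bansal et al. (2026) obtained the ratio $O(\log\log m)$ for edges drawn from any known graph, using doubly exponential scales. Ayvazo & Cohen (2026) report that Cheng, Jia and Peng extended this ratio to unrelated machines using ordered lists of backup machines; we know that work only through this report. Our proof of Theorem 1.3 also uses witnesses, such scales and lists. Its contribution is to handle departures for every distribution.

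**Organization.** Sections 3 and 4 give the rounding algorithms, and Section 5 gives the lower bounds. Section 6 proves Theorem 1.3, with one lemma deferred to Appendix B.

## 2. Preliminaries

Logarithms are to base 2. Jobs are numbered $1,\dots,n$ in order of arrival, and all events occur at distinct times. A job is *active* from its arrival until its departure, which is not announced in advance. On arrival, job $j$ reveals its processing times $p_{i,j}\in(0,\infty]$ and is assigned to a machine. That machine *holds* $j$ while $j$ is active. The load of a machine is the total processing time of the jobs it holds.

In the rounding problem, $j$ also reveals a probability vector $x_j=(x_{i,j})_i$. The *$x_j$-mass* of a set $S$ of machines is $\sum_{i\in S}x_{i,j}$. The *fractional load* of $i$ is $\sum_{j\text{ active}}x_{i,j}p_{i,j}$. Let $\mathrm{mspn}(x)$ be the least $T$ such that all fractional loads are at most $T$ at all times, and $p_{i,j}\le T$ whenever $x_{i,j}>0$.

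A deterministic algorithm is $\alpha$-competitive if its makespan never exceeds $\alpha\cdot\mathrm{mspn}(x)$. A randomized algorithm is $\alpha$-competitive if this bound holds with probability at least $1-1/m$ for every fixed input and time. Our algorithm achieves any inverse polynomial failure probability, so its bound also holds simultaneously at any polynomial number of fixed times.

The following assumption loses only a constant factor (Appendix A).

**Assumption 1.** *The algorithm is given $T\ge \mathrm{mspn}(x)$, and its ratio is measured against $T$. By scaling, $T=1$.*

A *unit instance* is one in which all processing times are $1$ and all fractional loads are always at most $2$. We say that a pair $(i,j)$ has *class* $s\ge0$ if $p_{i,j}\in(2^{-s-1},2^{-s}]$.

**Lemma 2.1.** *Suppose fractional loads are always at most $2$, and $p_{i,j}\le1$ on the support of $x$. We can construct a unit instance online, whose machines we call slots, with the following property. If no slot holds more than $\alpha$ jobs, then each class contributes at most $4\alpha$ to the load of each original machine.*

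*Proof.* Give each machine $2^{s+2}$ slots of class $s$. When $j$ arrives, place each positive $x_{i,j}$ on the slot of $i$, of the class of $(i,j)$, that has the least fractional load. The active pairs of class $s$ on $i$ have total $x$-value at most $2^{s+2}$. So this slot has fractional load at most $1$ before the placement and at most $2$ after it.

A job assigned to a slot goes to the machine owning that slot. Class $s$ then contributes at most $\alpha2^{s+2}2^{-s}=4\alpha$. □

## 3. Deterministic Online Rounding

Consider a unit instance. For an integer $d\ge0$, let $t_d(v)$ be the index of the $2^d$-th youngest job currently held by $v$. If $v$ holds fewer than $2^d$ jobs, let $t_d(v)=0$. Let $\delta_d=\frac1{4(d+1)^2}$.

> **Algorithm 1** (on the arrival of job $j$)
>
> 1. For each $d\ge0$, call $v$ *$d$-protected* if $\{v':t_d(v')\ge t_d(v)\}$ has $x_j$-mass less than $\delta_d$.
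> 2. Assign $j$ to any machine in the support of $x_j$ that is not $d$-protected for any $d$.

**Claim 3.1.** *(a) The unprotected machines have $x_j$-mass at least $1/2$.*

*(b) Let $a\ge1$. Suppose $j$ is assigned to a machine that already holds at least $2^d$ jobs of index at least $a$. Then the machines that hold at least $2^d$ such jobs when $j$ arrives have $x_j$-mass at least $\delta_d$.*

*Proof.* Take a $d$-protected machine with the smallest $t_d$. The set defined for it in step 1 contains all $d$-protected machines, so their mass is less than $\delta_d$. Part (a) follows from $\sum_d\delta_d=\pi^2/24<1/2$. In (b), the chosen machine $u$ has $t_d(u)\ge a$ and is not $d$-protected. □

We analyze subsets of jobs, since this is needed in Section 4.

**Definition 3.2.** *Let $c\ge1$, $\bar n\ge2$ and $\delta=\frac{1}{4(1+\log\bar n)^2}$. A set $J$ of at most $\bar n$ jobs is $(c,\bar n)$-closed if the following holds for every $j\in J$: the machines that hold at least $c$ jobs outside $J$ when $j$ arrives have $x_j$-mass at most $\delta/2$.*

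**Lemma 3.3.** *In any execution of Algorithm 1, no machine ever holds more than $c\cdot2^{O(\sqrt{\log\bar n})}$ jobs of a $(c,\bar n)$-closed set $J$.*

A *window* is a set $W$ of jobs that are consecutive in $J$. For real $\ell>0$, let $A(W,\ell)$ be the set of machines that hold at least $\ell$ jobs of $W$ immediately after the last job of $W$ is assigned. It is empty if $W$ is empty. Let $E(W,\ell)$ be the union of $A(W',\ell)$ over all prefixes $W'$ of $W$.

**Claim 3.4.** *For $\ell\ge8c$, we have $|A(W,\ell)|\le\frac{16}{\delta\ell}\,|E(W,\ell/8)|$.*

*Proof.* We may assume $\ell\le\bar n$. Choose $d$ with $\ell/4<2^d\le\ell/2$, so that $\delta_d\ge\delta$. Let $a$ be the first job of $W$.

On each machine of $A(W,\ell)$, select the jobs of $W$ that it holds, except for the $\lceil\ell/2\rceil$ oldest. At least $\ell/4$ jobs are selected on each machine.

Let $j$ be a selected job. By Claim 3.1(b), when $j$ arrived, machines of $x_j$-mass at least $\delta$ held more than $\ell/4$ jobs of index at least $a$. Since $J$ is closed, mass at least $\delta/2$ lies on those among them that held fewer than $c$ jobs outside $J$. Each of these machines held at least $\ell/4-c\ge\ell/8$ jobs of $W$, and hence belongs to $E(W,\ell/8)$.

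All selected jobs are active at the same time, and fractional loads are at most $2$. Therefore
$$|A(W,\ell)|\cdot\frac\ell4\cdot\frac\delta2\le2\,|E(W,\ell/8)|.\qquad\square$$

*Proof of Lemma 3.3.* Let $\kappa=\lceil\sqrt{\log\bar n}\rceil$, $b=2^{\kappa+1}$ and $\ell_0=64\cdot32^\kappa c/\delta$. We prove that for all $\ell>0$, all integers $h\ge1$ and all windows with $|W|<b^h$,
$$|A(W,\ell)|\le b^{2h}(\ell_0/\ell)^\kappa.\tag{1}$$
For $\ell\le\ell_0$, this follows from $|A(W,\ell)|\le|W|$. Let $\ell>\ell_0$, and assume (1) for all thresholds at most $\ell/2$.

Consider a prefix $W'$ of $W$ of length $y$. For $0\le r\le h$, let $y_r$ be $y$ rounded down to a multiple of $b^{h-r}$. Thus $y_0=0$ and $y_h=y$. For $r\ge1$, let $W_r$ be the window in positions $y_{r-1}+1,\dots,y_r$. It has fewer than $b^{h-r+1}$ jobs. It is determined by $y_r$, so there are at most $b^r$ possibilities for $W_r$ as $W'$ varies.

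A machine in $A(W',\ell/8)$ holds at least $2^{-r}\ell/8$ jobs of $W_r$ for some $r$. Jobs do not migrate, so it already held them at the end of $W_r$. Hence it belongs to $A(W_r,2^{-r}\ell/8)$. By induction,
$$
|E(W,\ell/8)|\le\sum_{r=1}^h b^r\,b^{2(h-r+1)}\left(\frac{8\cdot2^r\ell_0}{\ell}\right)^{\kappa}
\le 4\cdot32^\kappa\, b^{2h}\left(\frac{\ell_0}{\ell}\right)^{\kappa},
$$
where we used $2^\kappa/b=1/2$ and $b^28^\kappa=4\cdot32^\kappa$. Since $\frac{16}{\delta\ell}\le\frac1{4\cdot32^\kappa}$, Claim 3.4 gives (1).

Now choose $h$ with $\bar n<b^h\le b\bar n$, and apply (1) to the prefixes of $J$. The right side is less than $1$ once $\ell>\ell_0(b\bar n)^{2/\kappa}$. This threshold is at most $16\cdot4^\kappa\ell_0=c\cdot2^{O(\sqrt{\log\bar n})}$. □

*Proof of the upper bound in Theorem 1.1.* Apply Lemma 2.1 and run Algorithm 1. The set of all jobs is $(1,n)$-closed, so each slot holds at most $\alpha=2^{O(\sqrt{\log n})}$ jobs. The classes $s\le\log n$ contribute $O(\alpha\log n)$ to a machine. The remaining jobs have size at most $1/n$ and contribute at most $1$. The algorithm does not need to know $n$. □

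## 4. Randomized Online Rounding

We now implement step 2 of Algorithm 1 by sampling from $x_j$ conditioned on the unprotected machines. By Claim 3.1(a), job $j$ goes to $v$ with probability at most $2x_{v,j}$, whatever the history. So for distinct jobs $j_1,\dots,j_r$ and any machines $v_1,\dots,v_r$,
$$\Pr[\,j_a\text{ is assigned to }v_a\text{ for all }a\,]\le\prod_{a}2x_{v_a,j_a}.\tag{2}$$

**Lemma 4.1.** *Fix a unit instance, a machine $u$, a time $t$ and an integer $q\ge2$. With probability at least $1-2^{-q}$, machine $u$ holds at most $2^{O(\sqrt{\log q})}$ jobs at time $t$.*

*Proof.* Let $c=\Theta(\log q)$ be a sufficiently large integer, let $\bar n=cq$, and let $\delta$ be as in Definition 3.2. Let $\Gamma$ be the bound of Lemma 3.3. For notation only, let $*$ be a fictitious job that arrives just after $t$, with $x_{u,*}=1$.

A *chain* of length $r$ is a sequence $(j_a,v_a,S_a)_{a\le r}$ such that:

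- $S_1,\dots,S_r$ are disjoint sets of $c$ real jobs each;
- $j_a\in\{*\}\cup S_1\cup\dots\cup S_{a-1}$, and $v_a$ is a machine;
- all jobs of $S_a$ are active just before $j_a$ arrives.

Its *weight* is $\prod_ax_{v_a,j_a}$. It is *realized* if, for every $a$, all jobs of $S_a$ are assigned to $v_a$. Let $Z$ be the total weight of the realized chains of length $q$.

We first bound $\mathbb E[Z]$ using (2). Given the earlier entries of a chain, there are at most $cq$ choices for $j_a$. The factors $x_{v_a,j_a}$ sum to $1$ over $v_a$. Since fractional loads are at most $2$, the sum of $\prod_{j\in S_a}2x_{v_a,j}$ over $S_a$ is at most $4^c/c!$. Hence
$$\mathbb E[Z]\le(cq\cdot4^c/c!)^q.$$

Now suppose that $u$ holds at least $\Gamma+c$ jobs at time $t$. Take a realized chain of length less than $q$, possibly empty, and let $J$ be the union of its sets.

- If $J$ is $(c,\bar n)$-closed, then by Lemma 3.3, $u$ holds at least $c$ jobs outside $J$ at time $t$. The chain extends using $*$ and $u$, with the same weight.
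- Otherwise some $j\in J$ has mass more than $\delta/2$ on machines that hold at least $c$ jobs outside $J$ when $j$ arrives. The chain extends using $j$ and any such machine.

In both cases, the realized extensions have total weight at least $\delta/2$ times that of the chain. So $Z\ge(\delta/2)^q$. By Markov's inequality, this has probability at most
$$\left(\frac{2cq\cdot4^c}{\delta\,c!}\right)^q\le2^{-q}.$$
Finally, $\Gamma+c=2^{O(\sqrt{\log q})}$. □

*Proof of the upper bound in Theorem 1.2.* Following Li & Xian, call $j$ *small* if at least half of its mass lies on machines with $p_{i,j}\le1/\log m$. Assign each small job independently, according to $x_j$ conditioned on those machines. By Theorem C.1, with high probability these jobs contribute $O(1)$ to every machine at time $t$.

For every other job, condition $x_j$ on the remaining machines. This at most doubles the fractional loads, so Lemma 2.1 applies. It produces a unit instance with $O(\log\log m)$ classes and $O(m\log m)$ slots, which does not depend on our random choices. Apply Lemma 4.1 with $q=\Theta(\log m)$ and take a union bound over the slots. The makespan is $O(\log\log m)\cdot2^{O(\sqrt{\log\log m})}=2^{O(\sqrt{\log\log m})}$. □

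## 5. Lower Bounds

Fix $L=2^D$ with $D\ge1$. Every job in this section has unit size and exactly $L$ permissible machines, and $x_j$ is uniform on them. The *degree* of a machine is the number of active jobs for which it is permissible. If degrees never exceed $L$, then $\mathrm{mspn}(x)=1$.

**Definition 5.1.** *An $(\ell,P,Q,f)$-strategy is an adaptive adversary that works on any $Q$ given machines and guarantees the following, however its jobs are assigned. Only its own jobs are counted.*

- *It releases at most $fP$ jobs.*
- *Degrees never exceed $\ell$.*
- *At the end, exactly $P\ell$ jobs are active, and $P$ machines, called winners, hold $\ell$ jobs each.*

**Lemma 5.2.** *Let $\ell\le L$, and let $P'$ be a multiple of $P$. An $(\ell,P,Q,f)$-strategy yields an $(\ell,P',Q+L^2P',f)$-strategy.*

*Proof.* Run the strategy $P'/P$ times, each time on $Q$ machines whose current degree is zero. Between runs, at most $P'\ell$ jobs are active, so at most $L^2P'$ machines have positive degree. The required machines therefore exist. Earlier winners have positive degree, so all winners are distinct. □

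**Lemma 5.3.** *For $0\le d\le D$, there is a $(2^d,P_d,Q_d,(3L^2)^d)$-strategy, where $Q_d=L(3L^4)^d$ and $P_d$ divides $Q_d$.*

*Proof.* For $d=0$, release a single job. Given the strategy for $d<D$, write $Q=Q_d$ and $f=(3L^2)^d$, and proceed as follows.

1. Use Lemma 5.2 to produce $2L^2Q$ winners. This needs $Q+2L^4Q\le Q_{d+1}$ machines.
2. Working only on these winners, use Lemma 5.2 to produce $Q$ final winners. This is possible because $2L^2Q\ge Q+L^2Q$.
3. Let all jobs not held by final winners depart.

Each of the first two steps contributes at most $2^d$ to any degree, and exactly $2^d$ jobs to each final winner. At most $f(2L^2Q+Q)\le3L^2fQ$ jobs are released. So we can take $P_{d+1}=Q$. □

*Proof of the lower bounds in Theorems 1.1 and 1.2.* The strategy for $d=D$ forces load $L$ while $\mathrm{mspn}(x)=1$. It uses at most
$$Z=L(9L^6)^D=2^{O(\log^2L)}$$
jobs and at most $Z$ machines. The largest $L$ with $Z\le n$ is $2^{\Omega(\sqrt{\log n})}$. This proves the deterministic bound.

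For randomized algorithms, take the largest $L$ with $ZL^Z\le\sqrt m$. Then $L=2^{\Omega(\sqrt{\log\log m})}$. Run $\lfloor m/Z\rfloor$ copies of the strategy in turn, on disjoint sets of machines. In place of the algorithm's decisions, give the strategy independent uniform guesses. The resulting random input is oblivious, has at most $m$ jobs, and always has $\mathrm{mspn}(x)=1$.

Conditioned on the earlier copies, all guesses in a copy are correct with probability at least $L^{-Z}$. So with probability $1-o(1)$ some copy is guessed correctly, and the final makespan is at least $L$. By averaging, this holds for some fixed input. □

These bounds are not caused by an integrality gap. Independent rounding and a union bound over $Z^2$ machine–time pairs show that each copy has an offline schedule, without migration, of makespan $O(\log Z)=O(\log^2L)$.

## 6. Jobs Drawn from a Distribution

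We now prove Theorem 1.3. We assume that $m$ is sufficiently large, since always using the fastest machine has ratio at most $m$. Scale so that $\mathrm{OPT}_N=1/8$. In this section and Appendix B, let
$$g=\lceil\log\log m\rceil,\quad L=2^g,\quad R=\lfloor\log(L/g^3)\rfloor,\quad H=2g+2,\quad C=g^8.$$
Let $K_0=1$, and let $K_k=2^{g^32^k}$ for $1\le k\le R$.

### 6.1. The Prediction

A *reference instance* consists of $2NL$ independent trials. Each trial yields a job from $\mathcal D$ with probability $1/(2L)$, and nothing otherwise. Splitting the jobs into groups of at most $N$ shows that the expected optimum is at most $1/4$. So the optimum is at most $1/2$ with probability at least $1/2$.

Apply Theorem C.2 to this event. It shows that all jobs of the reference instance, except at most $2$ in expectation, are covered by two instances of makespan at most $1/2$. For each outcome, fix a partial schedule of makespan at most $1$ that discards as few jobs as possible.

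Give each machine $2^{s+1}$ *slots* of class $s$, for $0\le s<4g$. There are at most $2mL^4$ slots in total. Each reference job receives a *destination*:

- a discarded job has destination $\bot$;
- a job scheduled on $i$ with size at most $L^{-4}$ has destination *port $i$*;
- any other job gets a slot of its class on its machine, with no slot used twice.

The prediction $x(p)$ is the law of the destination of a uniformly random trial, conditioned on that trial yielding the processing time vector $p$.

### 6.2. The Algorithm

Each arriving job, with vector $p$, draws $K_R$ independent destinations from $x(p)$. The first is its *home*. Its *list* $\Lambda_k$ consists of the distinct destinations among its first $K_k$ draws, truncated to the first $L$.

Let $Q_{k,0}$ consist of the home. For $1\le h\le H$, form $Q_{k,h}$ by including each element of $\Lambda_k$ independently with probability $\min\{1,2^{h-1}/L\}$. Thus $Q_{k,h}=\Lambda_k$ for $h\ge g+1$.

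Each slot $u$ has a *bin* $(u,k,h)$ for every $0\le k\le R$ and $0\le h\le H$. A bin holds at most $C$ active jobs, which run on the machine owning $u$.

> **Algorithm 2** (on the arrival of a job)
>
> For $k=0,\dots,R$:
>
> 1. If $\Lambda_k$ contains a port or $\bot$, *exit* through the first such destination and stop. Port $i$ means machine $i$, and $\bot$ means the fastest machine for the job.
> 2. For $h=0,\dots,H$: if some bin $(u,k,h)$ with $u\in Q_{k,h}$ has room, enter it and stop.
>
> If the job has not stopped, assign it to its fastest machine.

The *stage* of a job is the value of $k$ at which it stops, or $R+1$ if it does not stop. Let $k(j)$ be the minimum of $R$ and the stage of $j$.

### 6.3. Analysis

The *type* of a job consists of its vector $p$, its draws, its sets $Q_{k,h}$, and an independent uniform number $\xi\in[0,1]$ that the algorithm ignores. Types are i.i.d. Let $\nu$ be $N$ times their law.

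**Lemma 6.1.** *The following hold for every $k$.*

*(a) For a slot $u$ and a machine $i$,*
$$\nu\{u\in\Lambda_k\}\le K_k,\qquad\nu\{\bot\in\Lambda_k\}\le2K_k,\qquad\nu\{\text{port }i\in\Lambda_k,\ \xi\le L^4p_i\}\le L^4K_k.$$

*(b) For a set $B$ of $b$ slots with $1\le b<L$, we have $\nu\{\Lambda_k\subseteq B\}\le20b\,K_k^{-1/(2b)}$.*

*(c) For sets $X,B$ of slots and $h\ge1$,*
$$\sum_{u\notin B}\nu\{\text{home}\in X,\ Q_{k,h-1}\subseteq B,\ u\in Q_{k,h}\}\le|X|.$$

*Proof.* (a) In the reference schedule, a slot receives at most one job, a port receives load at most $1$, and at most $2$ jobs are discarded in expectation. Take a union bound over the $K_k$ draws.

(b) Let $K=K_k$ and $\mu=\nu\{\Lambda_k\subseteq B\}$. By (a) applied to the home, $\mu\le b$. Since $b<L$, the event $\Lambda_k\subseteq B$ says that all $K$ draws lie in $B$.

Give the reference jobs independent draws of their own, and let $Y$ count those with $\Lambda_k\subseteq B$. If $Y>b$, one of them has its actual destination outside $B$. Write $x(B)$ for the mass that $x(p)$ gives to $B$. Then
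$$\Pr[Y>b]\le\int x(B)^K(1-x(B))\,d\nu\le\frac1K\int x(B)\,d\nu\le\frac bK.$$
On the other hand, $Y$ is binomial with mean $\mu$ and at least $2L$ trials, so
$$\Pr[Y=b+1]\ge\left(\frac{\mu}{b+1}\right)^{b+1}e^{-2\mu}.$$
Hence $\mu\le e^2(b+1)(b/K)^{1/(b+1)}\le20bK^{-1/(2b)}$.

(c) Fix the draws, and let $s=|\Lambda_k\setminus B|$. We claim that $|Q_{k,h}\setminus B|\cdot\mathbf 1[Q_{k,h-1}\subseteq B]$ has expectation at most $1$. For $h=1$, the expectation is at most $s/L$. For $h\ge2$, it is at most $2s\pi(1-\pi)^s\le1$, where $\pi$ is the inclusion probability of $Q_{k,h-1}$. Now use $\nu\{\text{home}\in X\}\le|X|$. □

The next lemma bounds the jobs that pass stage 0 without entering a bin. It is proved in Appendix B.

**Lemma 6.2.** *Fix a time $t$ and sets of types $G_1,\dots,G_R$ with $\nu(G_k)\le L^4K_k$. Call $j$ a root if it is active at $t$, is in no bin, has stage at least $1$, and has its type in $G_{k(j)}$.*

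*(a) For an integer $1\le y\le L$, the roots have at least $y$ distinct homes with probability at most $2^{-Cy/8}$.*

*(b) Some root has stage $R+1$ with probability at most $2^{-C2^R/8}$.*

*Proof of Theorem 1.3.* Fix a time $t$. The bins contribute at most $8gC(R+1)(H+1)=O(g^{11})$ to each machine. We show that the other jobs add $O(1)$ to the expected makespan.

*Exits at stage 0.* These are decided independently for different jobs. Each port receives expected load at most $1$, in pieces of size at most $L^{-4}$. By Theorem C.1, the expected maximum over ports is $O(1)$.

At most $2$ active jobs exit through $\bot$ in expectation, so those with $\min_ip_i\le1$ contribute at most $2$. Call a job *huge* if $\min_ip_i>1$, and let $\sigma=N\,\mathbb E[\min_ip_i\cdot\mathbf 1_{\text{huge}}]$. Among $N$ jobs, none is huge with probability at least $7/8$. Summing over the events that a given job is the only huge one gives $\mathrm{OPT}_N\ge\frac78\sigma$. So huge jobs contribute at most $\sigma\le1/7$ in expectation.

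*The remaining jobs.* Each has a slot as its home, and so has size at most $1$ on its assigned machine. We exclude four events, each of probability $m^{-\omega(1)}$.

1. Some active job has stage $R+1$. Use Lemma 6.2(b) with $G_k=\{\text{home}=u\}$ for each slot $u$, and note that $C2^R\ge g^5L/2$.
2. Some slot is the home of at least $L$ active jobs. For each slot, this has probability at most $1/L!$.
3. Some port $i$ has load at least $1$ from the remaining jobs. Mark such a job if $\xi\le L^4p_i$. Given this event, at least $L^2$ jobs are marked with probability at least $1/2$. Outside event 2, they have at least $L$ distinct homes. Now use Lemmas 6.1(a) and 6.2(a).
4. At least $L^2$ of the remaining jobs exit through $\bot$. The same argument applies without marks.

Outside these events, each port has load less than $1$ from the remaining jobs. By Lemma 6.2(a) with $y=1$, those that exit through $\bot$ contribute at most $L^22^{-C/8}=o(1)$ in expectation.

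Finally, the number of active jobs whose home is a slot is binomial with mean at most $2mL^4$. By the Cauchy–Schwarz inequality, the excluded events contribute $o(1)$ to the expectation. □

## References

- Armon, A., Azar, Y., Epstein, L., and Regev, O. Temporary tasks assignment resolved. *Algorithmica*, 2003.
- Aspnes, J., Azar, Y., Fiat, A., Plotkin, S., and Waarts, O. On-line routing of virtual circuits with applications to load balancing and machine scheduling. *J. ACM*, 1997.
- Ayvazo, O. and Cohen, I. R. Tight bounds for online load balancing in random order and under unknown i.i.d. arrivals. arXiv:2612.50517, 2026.
- Azar, Y., Broder, A., and Karlin, A. On-line load balancing. *Theor. Comput. Sci.*, 1994.
- Azar, Y., Naor, J., and Rom, R. The competitiveness of on-line assignments. *J. Algorithms*, 1995.
- Azar, Y., Kalyanasundaram, B., Plotkin, S., Pruhs, K., and Waarts, O. On-line load balancing of temporary tasks. *J. Algorithms*, 1997.
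- Azar, Y., Broder, A., Karlin, A., and Upfal, E. Balanced allocations. *SIAM J. Comput.*, 1999.
- Bansal, N. and Kuszmaul, W. Balanced allocations: the heavily loaded case with deletions. *FOCS*, 2022.
- Bansal, N., Prabhu, M., Singla, S., and Sundaram, S. M. Online graph balancing and the power of two choices. arXiv:2604.04159, 2026.
- Beck, J. An algorithmic approach to the Lovász local lemma. I. *Random Struct. Algorithms*, 1991.
- Bhattacharya, S., Buchbinder, N., Levin, R., and Saranurak, T. Chasing positive bodies. *FOCS*, 2023.
- Cole, R., Frieze, A., Maggs, B., Mitzenmacher, M., Richa, A., Sitaraman, R., and Upfal, E. On balls and bins with deletions. *RANDOM*, 1998.
- Krishnaswamy, R., Li, S., and Suriyanarayana, V. Online unrelated-machine load balancing and generalized flow with recourse. *STOC*, 2023.
- Lattanzi, S., Lavastida, T., Moseley, B., and Vassilvitskii, S. Online scheduling via learned weights. *SODA*, 2020.
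- Li, S. and Xian, J. Online unrelated machine load balancing with predictions revisited. *ICML*, 2021.
- Talagrand, M. Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS*, 1995.

## A. Removing Assumption 1

We use the doubling argument of Li & Xian. Whenever an arrival makes $\mathrm{mspn}$ of the input so far exceed the guess $T$, set $T$ to twice that value and start a new copy of the algorithm. Every job stays with the copy that assigned it, so each copy sees an input that satisfies its guess. The guesses sum to at most $4\,\mathrm{mspn}(x)$, which settles the deterministic case.

In the randomized case, take a union bound over the last $O(\log m)$ copies started by time $t$. A job goes to $i$ with probability at most $4x_{i,j}$, so a copy with guess $T$ has expected total load at most $4mT$. With a suitable constant, all older copies together have expected total load at most $\mathrm{mspn}(x)/\mathrm{poly}(m)$. Markov's inequality bounds their contribution, however many copies there are.

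## B. Proof of Lemma 6.2

We first show that passing a stage produces an unlikely configuration of jobs. We then show that these configurations pay for the union bound needed to locate them.

### B.1. Certificates

Fix $k$ and a job $j$ of stage greater than $k$. Give $j$ *level* $H+1$, and give a job in a bin $(u,k,h)$ level $h$.

Let $j'$ be any of these jobs. For every $h$ below its level and every $u\in Q_{k,h}(j')$, the bin $(u,k,h)$ was full when $j'$ arrived. Call the $C$ jobs then in that bin *children* of $j'$. A child is active when its parent arrives, has a lower level, and lies at a slot common to their two lists $\Lambda_k$. We count $j$ among its own descendants.

**Lemma B.1.** *The job $j$ has a $k$-certificate, which consists of the following.*

- *A set of at most $g^32^k$ descendants of $j$, called anchors. It contains $j$, and every other anchor is a child of an anchor.*
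- *A family of tests $(a,F)$, where $a$ is an anchor and $F$ is a set of types. Let $\mu$ be the sum of $\nu(F)$ over the tests.*
- *A set of $q$ jobs that are not anchors, called the bulk. For each bulk job there is a test $(a,F)$ such that the job is a child of $a$ and has its type in $F$.*

*The tests and $q$ are determined by the types of the anchors and $O(g^32^k)$ further bits. Moreover, $\mu^q/q!\le2^{-C2^k/2}$.*

*Proof.* Let $z=2^k$. Let $B_h$ be the union of $Q_{k,h}(j')$ over the descendants $j'$ of level greater than $h$, and let $B_{-1}=\emptyset$. To *locate* a slot $u\in B_h$, choose such a descendant with $u\in Q_{k,h}(j')$, and add to the anchors a chain of children from $j$ to $j'$. This adds at most $H+2$ anchors.

**Case 1: $|B_h|\ge(h+1)z$ for some $0\le h\le g+1$.** Take the least such $h$, and choose a set $Z\subseteq B_h\setminus B_{h-1}$ of $z$ slots. Locate these slots. If $h\ge1$, also locate the slots of $B_0$ and $B_{h-1}$, which have sizes less than $z$ and $hz$. There are at most $(g+3)z(H+2)\le g^3z$ anchors. Each located slot is specified by an anchor and a list position, using $O(g)$ bits.

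For $u\in Z$, form a test from the anchor $a$ that locates $u$ and the set
$$F=\begin{cases}\{\text{home}=u\}&\text{if }h=0,\\ \{\text{home}\in B_0,\ Q_{k,h-1}\subseteq B_{h-1},\ u\in Q_{k,h}\}&\text{if }h\ge1.\end{cases}$$
The $C$ children of $a$ in the bin $(u,k,h)$ have their types in $F$. By Lemma 6.1(a) and (c), $\mu\le z$. After removing anchors, $q\ge Cz/2$ of these children remain. Hence $\mu^q/q!\le(e\mu/q)^q\le2^{-Cz/2}$.

**Case 2: otherwise.** Since $B_0$ is nonempty, $k\ge1$. We have $\emptyset\ne B_H\subseteq\dots\subseteq B_{g+1}$ and $|B_{g+1}|<(g+2)z<L$. So some $h\ge g+2$ satisfies $b:=|B_{h-1}|\le2|B_h|$.

Locate the slots of $B_h$, and then the other slots of $B_{h-1}$. There are at most $b(H+2)\le g^3z\le L$ anchors, and $B_{h-1}$ is exactly the union of their lists. Give every anchor the test $\{\Lambda_k\subseteq B_{h-1}\}$.

For each $u\in B_h$, the anchor locating $u$ has $C$ children in the bin $(u,k,h)$, and they all pass this test. After removing anchors, $q\ge Cb/4$ of these children remain. By Lemma 6.1(b) and $b<(g+2)z$,
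$$\mu\le20L^2\,2^{-g^3z/(2b)}\le2^{-g^3z/(4b)}.$$
Hence $\mu^q\le2^{-Cg^3z/16}\le2^{-Cz/2}$. □

### B.2. Collecting Disjoint Certificates

Suppose that the event in Lemma 6.2(a) or (b) occurs. Initialize $Y$ to $y$ roots with distinct homes in case (a), and to one root of stage $R+1$ in case (b).

Perform rounds $k=R,\dots,0$. In round $k$, process the jobs of $Y$ of stage greater than $k$, one at a time. Let $U$ be the union of the lists $\Lambda_k$ of the jobs processed or added earlier in this round. To process $j$, take a $k$-certificate for it.

- If no anchor's list $\Lambda_k$ meets $U$, *keep* the certificate and add its anchors to $Y$.
- Otherwise, follow a chain of anchors from $j$ to one whose list meets $U$. Stop at the first such job, and add only this chain to $Y$.

The bulks of kept certificates are disjoint from each other and from $Y$. Indeed, roots are in no bin, and different rounds use jobs from bins of different stages. Within a round, every job that a step adds or uses as bulk lies at a slot that enters $U$ during that step.

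Record a parent in $Y$ for each added job. This gives a forest of depth at most $(R+1)(H+1)=O(g^2)$. Also, $|Y|\le L(L+1)^{R+1}=2^{O(g^2)}$.

Call $j,j'\in Y$ *$k$-linked* if $\Lambda_{\min\{k,k(j)\}}(j)$ and $\Lambda_{\min\{k,k(j')\}}(j')$ share a slot. Call the connected components of this relation *$k$-clusters*. Jobs with the same home are always linked, and every $R$-cluster contains a root.

A job processed in round $k$ either has its certificate kept, or lies in the $k$-cluster of a job processed earlier in the round. Therefore:

$(\ast)$ *Every $k$-cluster that has a job of stage greater than $k$ contains the anchors of a kept $k$-certificate.*

Let $w$ be the sum, over all $k$, of $2^k$ times the number of kept $k$-certificates. Every home occurring in $Y$ is the home of a job of $Y$ of stage at least $1$. By $(\ast)$ with $k=0$, there are at most $w$ such homes. In particular, $w\ge y$ in case (a). In case (b), $(\ast)$ gives $w\ge2^R$.

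### B.3. The Union Bound

We now *name* some jobs of $Y$ one after another. The type of each named job will lie in a set of small $\nu$-measure, determined by the earlier named jobs. A home is *known* if it is the home of a named job. By Lemma 6.1(a), a job with a known home can be named using a set of measure at most $1$.

While some home in $Y$ is unknown, do the following.

- If possible, choose the least $k\le R$ for which a job $j$ with a known home is $k$-linked to a job $j'$ with an unknown home. Name $j$, if it is not yet named. Then name $j'$ by a slot it shares with $j$.
- If there is no such $k$, some root $j'$ has an unknown home. Name it using $G_{k(j')}$, and put $k=R$.

In either case, the set used for $j'$ has measure at most $L^4K_{k'}$, where $k'=\min\{k,k(j')\}$.

Suppose that $k'\ge1$. By the choice of $k$, the $(k'-1)$-cluster of $j'$ had no known home before this step. Charge $\log K_{k'}=2g^32^{k'-1}$ to a kept $(k'-1)$-certificate in that cluster, which exists by $(\ast)$. The cluster now has a known home, so this certificate is never charged again. Hence the product of all the measures is at most $L^{4w}2^{2g^3w}$.

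Finally, name all anchors of kept certificates, and then all ancestors of named jobs in the forest. Their homes are known, so the bound on the product is unchanged. In total, $r\le(2w+g^3w)\cdot O(g^2)=O(g^5w)$ jobs are named.

The *pattern* of this construction records the following.

- For each named job: its parent, or the fact that it is a root, and how its set of types is obtained.
- For each kept certificate: its value of $k$, its anchors, and the further bits from Lemma B.1.

Jobs are referred to only by their positions in the naming order, and each reference takes $O(g^2)$ bits. So there are $2^{O(g^7w)}$ patterns with a given $w$.

Fix a pattern. Each named job is active at time $t$ or at the arrival of its parent. Choosing parents first, there are at most $N^r$ ways to choose the actual named jobs. These jobs are distinct and have i.i.d. types. So their types lie in the prescribed sets with probability at most $L^{4w}2^{2g^3w}/N^r$.

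Condition on these types, which determine all tests. We need only consider outcomes in which the inequality of Lemma B.1 holds for every kept certificate. At most $N$ jobs are active when an anchor arrives. So for each certificate, the probabilities that the unnamed jobs qualify for its bulk sum to at most $\mu$. The expected number of choices of disjoint bulks is therefore at most $\prod\mu^q/q!\le2^{-Cw/2}$.

Since $C=g^8$, some pattern with value $w$ occurs with probability at most
$$2^{O(g^7w)}\cdot L^{4w}2^{2g^3w}\cdot2^{-Cw/2}\le2^{-Cw/4}.$$
Summing over $w\ge y$ proves (a), and summing over $w\ge2^R$ proves (b). □

## C. Concentration Bounds

**Theorem C.1 (Chernoff bound).** *Let $X$ be a sum of independent random variables with values in $[0,1]$. For $U\ge\mathbb E[X]$ and $\epsilon>0$,*
$$\Pr[X>(1+\epsilon)U]\le e^{-\epsilon^2U/(2+\epsilon)}.$$
*Also, $\Pr[X<\mathbb E[X]/2]\le e^{-\mathbb E[X]/8}$.*

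**Theorem C.2 (Talagrand (1995), Theorem 3.1.1 with $q=2$).** *Let $A$ be an event in a product probability space. For a point $\omega$, let*
$$f(\omega)=\min_{y,y'\in A}\big|\{i:\omega_i\notin\{y_i,y'_i\}\}\big|.$$
*Then $\mathbb E[2^f]\le\Pr[A]^{-2}$. In particular, $\Pr[A]\ge1/2$ implies $\mathbb E[f]\le2$.*
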